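# A polynomial-time approximation scheme for $k$-means clustering of convex sets in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider placing $k$ centers so as to minimize the integral, over a convex set in $\mathbb R^d$, of the squared distance to the nearest center. For finite point sets this problem is APX-hard when both $k$ and $d$ are part of the input. We show that convexity removes the obstacle: for every fixed $\varepsilon>0$, a $(1+\varepsilon)$-approximation can be computed in randomized time polynomial in $k$ and $d$. The result holds for any fixed number of convex sets or log-concave measures, with no separation or conditioning assumption. It covers every log-Lipschitz loss, including $k$-median, M-estimators and truncated distances. The proof rests on a dichotomy: either almost all centers can be discarded, or all of them can be projected onto a flat whose dimension is independent of $k$ and $d$. We also show that $\tilde O(dk^{r+1}/\varepsilon^2)$ uniform samples from a convex set form a coreset for $r$-log-Lipschitz losses. Finally, no fully polynomial scheme exists for one convex body and two centers unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

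## 1 Introduction

Denisov, Dolev, Feldman and Segal [11] extended $k$-means clustering from points to segments and convex sets, where the loss becomes an integral. Their method replaces each set by finitely many points, so that algorithms for points apply. This route inherits the limits of point clustering. Euclidean $k$-means is APX-hard [5], and the best polynomial-time ratio that we know of is $3+\ln2+\varepsilon$ [2]. However, a convex set is far from an arbitrary cloud of points, and one may ask whether it can be clustered near-optimally. We prove that it can, in every dimension and for every number of centers.

### 1.1 Convex set clustering

Fix a constant $r\ge1$. We write $|x|$ for the Euclidean norm, and $\operatorname{dist}(x,C):=\inf_{c\in C}|x-c|$.

**Definition 1.** A non-decreasing function $\operatorname{lip}:[0,\infty)\to[0,\infty)$, not identically zero, is *$r$-log-Lipschitz* if $\operatorname{lip}(ct)\le c^r\operatorname{lip}(t)$ for all $c\ge1$ and $t\ge0$.

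This is the class of losses in [11,15]. It contains $t$, $t^2$, the Huber loss and $\min\{t^2,1\}$.

**Definition 2.** A probability measure on $\mathbb R^d$ is *log-concave* if it has a log-concave density on some affine subspace (*flat*) of positive dimension.

Uniform measures on segments and convex bodies are log-concave, as are Gaussians.

**Problem 1.** We are given an integer $k\ge1$, weights $v_1,\dots,v_n>0$, and independent samples from each of $n$ log-concave measures $\mu_1,\dots,\mu_n$ on $\mathbb R^d$. The goal is to find a set $C$ of at most $k$ centers that minimizes
$$\operatorname{loss}(C):=\sum_{a=1}^n v_a\operatorname{loss}(\mu_a,C),\qquad \operatorname{loss}(\mu,C):=\int \operatorname{lip}(\operatorname{dist}(x,C))\,d\mu(x).$$

For real $k\ge1$, we denote the infima of these two losses over $|C|\le k$ by $\operatorname{opt}(k)$ and $\operatorname{opt}(\mu,k)$. The centers in [11] also carry weights. Minimizing over such weights is degenerate, since they can be set to zero, so we use them only in the coreset theorem.

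### 1.2 Coresets

A coreset is a finite weighted set whose loss is within a factor $1\pm\varepsilon$ of the true loss for every choice of $k$ centers.

**Coresets for convex sets.** The construction in [11] begins by drawing more than $(20k)^{d(r+1)}$ points from each set. Theorem 1 reduces this number to $\tilde O(dk^{r+1}/\varepsilon^2)$. Hu, Huang and Xu [20] give dimension-free sample bounds for $k$-means on mixtures. They assume that any $k$ centers cost at least a constant fraction of the within-component variance. This fails already for one segment and large $k$.

**Relation to our goal.** A coreset makes the input finite, but does not make it easy to cluster. We use coresets to compare solutions, and convexity to restrict the search.

### 1.3 Novelty

Our main result, Theorem 4, is a polynomial-time approximation scheme (PTAS) for Problem 1 for every fixed $n$. To our knowledge, none was known even for one convex body and the squared loss. Some restriction on $n$ is necessary, since short segments simulate points. Polynomial dependence on $1/\varepsilon$ is ruled out by Theorem 6.

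**Approximation schemes.** Earlier schemes need a fixed number of centers [22], a fixed dimension [9,17], or both [13]. Others need stability, in the form $\operatorname{opt}(k-1)\ge(1+\Omega(1))\operatorname{opt}(k)$ [4]. By Lemma 4, a convex body is never stable when $k$ is large.

**Dimension reduction.** For point sets, $k$-means is preserved by $\lceil k/\varepsilon\rceil$ principal components [8], or by $O(\varepsilon^{-2}\log(k/\varepsilon))$ random directions [25]. Neither dimension is small enough for a PTAS. Theorem 2 gives a dimension independent of $k$, except when almost all centers are redundant. In that case a greedy bicriteria algorithm, as in Hsu and Telgarsky [19], is already near-optimal.

**Convex geometry.** To discard centers, we condition on a noisy observation of the data point. This is a single step of Eldan's stochastic localization [14]. To project centers, we use the slicing theorem of Klartag and Lehec [21]. The scale at which we compare the two cases comes from Shannon's reverse water-filling formula for Gaussian sources [10].

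### Paper structure

Section 2 states the structural results and the algorithms. Section 3 applies them to convex bodies and states the hardness result. The proofs are in the appendix. Section A determines the scale of the loss, Section B proves the coreset bound, and Sections C and D prove the dichotomy. Sections E and F analyze the algorithms, and Section G proves hardness.

## 2 Theoretical Results

### 2.1 Notation and Definitions

**Notations.** All constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\operatorname{poly}(\cdot)$, depend only on $r$. The letter $b$ denotes a sufficiently large constant, which may differ between statements. For a random variable or vector $Z$, let $\|Z\|_p:=(\mathbb E|Z|^p)^{1/p}$. For a sample $P$, let $\operatorname{loss}(P,C)$ be the average loss of its points. Our running times count operations on reals. Drawing a sample and evaluating $\operatorname{lip}$ are single operations, and an eigendecomposition takes $\operatorname{poly}(d)$ operations.

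Throughout, $X\sim\mu$ is log-concave. Its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, where $\lambda_i:=0$ for $i>d$.

**Definition 3 (scale).** For $\sigma>0$, let
$$I(\sigma):=\frac12\sum_i\ln\max\Big\{1,\frac{\lambda_i}{\sigma^2}\Big\},\qquad m(\sigma):=\sum_i\min\Big\{1,\frac{\lambda_i}{\sigma^2}\Big\}.$$
For real $k\ge1$, let $\tau_k\in(0,\sqrt{\lambda_1}]$ be the solution of $I(\tau_k)=\ln k$, and let $\Delta_k:=\tau_k\sqrt{m(\tau_k)}$.

**Definition 4 (width).** The *width* of $\mu$ around a flat $F$ is the supremum of $\|\xi(X)\|_2$ over all $1$-Lipschitz affine functions $\xi$ that vanish on $F$.

**Definition 5 (replacement).** Given $\mu$ and $k$, a set $C'$ *$\eta$-replaces* a set $C$ if
$$\big\|\big(\operatorname{dist}(X,C')-(1+\eta)\operatorname{dist}(X,C)\big)_+\big\|_r\le\eta\Delta_k .$$

When $|C|\le k$, a replacement increases the loss by a factor of at most $1+O(\eta^{1/3})$; see Lemma 3.

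We use the following known results, in which $b_0\ge1$ is a universal constant.

- **(F1)** (Borell; see [7].) Non-constant affine images of $X$ are log-concave, and $\mu(\frac{A+A'}2)\ge\sqrt{\mu(A)\mu(A')}$ for compact $A$ and closed $A'$. For every affine map $T$ and $t\ge 0$, we have $\Pr(|TX|>t\|TX\|_2)\le3e^{-t/b_0}$.
- **(F2)** (Paouris; see [1].) If $\mathbb EX=0$ and $\lambda_1\le1$, then $\|X\|_p\le b_0(\|X\|_2+p)$ for all $p\ge1$.
- **(F3)** (Slicing; [21] together with [16].) A log-concave density on $\mathbb R^q$ with covariance $\Sigma$ is at most $b_0^q/\sqrt{\det\Sigma}$.
- **(F4)** (Maurey [26].) Let $\nu$ be the probability measure whose density with respect to $\mu$ is proportional to $e^{-|x-\theta|^2/(2\sigma^2)}$. Then $\int e^{\operatorname{dist}(x,U)^2/(4\sigma^2)}d\nu(x)\le1/\nu(U)$ for every Borel set $U$.
- **(F5)** (Relative approximations [18,23].) Consider a family of sets of VC-dimension $V$, and let $p,\varepsilon,\delta\in(0,1/2)$. Draw at least $b(V\ln\frac1p+\ln\frac1\delta)/(\varepsilon^2p)$ samples. With probability at least $1-\delta$, the empirical measure of every set $A$ in the family is within $\varepsilon(\mu(A)+p)$ of $\mu(A)$.

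Our first theorem is proved in Section B.

**Theorem 1 (coreset).** *Let $\varepsilon,\delta\in(0,1/10]$, and let $P$ consist of at least $b\,dk^{r+1}\varepsilon^{-2}\ln^{r+2}\frac{k}{\varepsilon\delta}$ independent samples from $\mu$. With probability at least $1-\delta$, the following holds for every set $C$ with $|C|\le k$ and every $w:C\to[0,\infty)$. The function $f(x):=\min_{c\in C}\operatorname{lip}(w(c)|x-c|)$ satisfies*
$$\Big|\frac1{|P|}\sum_{p\in P}f(p)-\mathbb Ef(X)\Big|\le\varepsilon\,\mathbb Ef(X).$$

We call such a sample an *$(\varepsilon,k)$-coreset*. The next theorem is our main structural result; see Section D for its proof.

**Theorem 2 (dichotomy).** *Let $\eta\in(0,1/2]$, $L\ge2$ and $h:=\lceil b\,\eta^{-7}\ln^3L\rceil$. For every log-concave $\mu$ and every $k\ge1$, at least one of the following holds.*

*(i) Every set of at most $k$ centers is $\eta$-replaced by a set of at most $k/L$ centers.*

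*(ii) Every set of at most $k$ centers is $\eta$-replaced by its orthogonal projection onto $F$, for every flat $F$ around which $\mu$ has width at most $\sqrt{3\lambda_{h+1}}$.*

The flat through the mean spanned by the top $h$ principal directions qualifies in (ii). So does every flat that contains it.

### 2.2 Algorithms

**Overview of Algorithm 1.** This algorithm handles one measure and may exceed its budget of centers. It starts from an explicit grid determined by the covariance. It then adds centers greedily from the candidate set $\Gamma(P,\gamma)$ of Lemma 8.

> **Algorithm 1:** Sparse-Centers$(\mu,\kappa,\gamma,\delta)$
>
> **Input:** A log-concave measure $\mu$, an integer $\kappa\ge1$, and $\gamma,\delta\in(0,1/10]$.
>
> **Output:** A set $B$ of centers; see Theorem 3.
>
> 1. Set $g:=\lceil\ln(1/\gamma)\rceil$.
> 2. Draw a sample $P$ that, with probability at least $1-\delta$, is a $(\gamma,(g+1)\kappa)$-coreset and satisfies Lemma 7.
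> 3. Let $B$ be the set of Lemma 2 for the mean and covariance of $P$, where $\sigma$ is the value of $\tau_\kappa$ for that covariance.
> 4. Repeat $g\kappa$ times: add to $B$ the point of $\Gamma(P,\gamma)$ that decreases $\operatorname{loss}(P,B)$ the most.
> 5. Return $B$.

The following theorem is proved in Section E.

**Theorem 3.** *Algorithm 1 returns at most $(g+1)\kappa$ centers in time $(\kappa d/(\gamma\delta))^{O(g/\gamma)}$. With probability at least $1-\delta$,*
$$\operatorname{loss}(\mu,B)\le(1+O(\gamma))\operatorname{opt}(\mu,\kappa)\qquad\text{and}\qquad\|\operatorname{dist}(X,B)\|_{2r}=O(\Delta_\kappa).$$

**Overview of Algorithm 2.** A small fraction of the budget is spent on Algorithm 1. The resulting set $B$ serves the measures in case (i) of Theorem 2, and acts as a fallback for the others. The remaining centers are placed in a flat of bounded dimension. This is done by dynamic programming on a randomly shifted dyadic grid, a device used for clustering in [3]. The algorithm never needs to know which case a measure is in.

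> **Algorithm 2:** Convex-Centers$((\mu_a,v_a)_{a\le n},k,\varepsilon)$
>
> **Input:** An instance of Problem 1, and $\varepsilon\in(0,1/10]$.
>
> **Output:** At most $k$ centers; see Theorem 4.
>
> 1. Set $\gamma:=\varepsilon/b$, $\delta:=\gamma/n$, $\eta:=\gamma^3$, $g:=\lceil\ln(1/\gamma)\rceil$ and $L:=\lceil n^{r+1}(g+1)/\gamma\rceil$. Take $h$ from Theorem 2, and set $D:=n(h+1)$. Let $T$ be the least power of two that is at least $D^2L^{4r+1}/\gamma^7$. Every sample below is drawn with failure probability $\delta$.
> 2. If $k<L$, draw a $(\gamma,k)$-coreset $P_a$ of each $\mu_a$. Return a set $C\subseteq\Gamma(\bigcup_aP_a,\gamma)$ with $|C|\le k$ that minimizes $\sum_av_a\operatorname{loss}(P_a,C)$.
> 3. Set $\kappa:=\lfloor k/L\rfloor$ and $k':=k-n(g+1)\kappa$. Let $B$ be the union of the sets Sparse-Centers$(\mu_a,\kappa,\gamma,\delta)$.
> 4. For each $\mu_a$, use Lemma 7 to compute a flat $F_a$ and an estimate $\hat\Delta^{(a)}$ of its scale $\Delta_k$. Let $F$ be the affine hull of the flats $F_a$, and let $\pi$ be the orthogonal projection onto $F$.
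> 5. Let $s_a$ be the power of two in $\big(\eta\hat\Delta^{(a)}/(4D),\ \eta\hat\Delta^{(a)}/(2D)\big]$. Shift the half-open dyadic cubes of $F$ by one uniformly random vector in $[0,T\max_as_a)^{\dim F}$.
> 6. Draw a fresh $(\gamma,k)$-coreset $P_a$ of each $\mu_a$. The *box* of $p\in P_a$ is the dyadic cube of side $Ts_a$ that contains $\pi p$. The *pixels* of this box are its dyadic subcubes of side $s_a$.
> 7. Use Lemma 9 to find a set $C\subset F$ with $|C|\le k'$ that minimizes
> $$\Phi(C):=\sum_a\frac{v_a}{|P_a|}\sum_{p\in P_a}\operatorname{lip}(Y_p(C)).$$
> Here $Y_p(C)$ is the smallest of $\operatorname{dist}(p,B)$ and the numbers $\sup_{x\in S}|p-x|$, where $S$ ranges over the pixels of the box of $p$ that meet $C$.
> 8. Return $B\cup C$.

The following theorem is our main result; see Section F for its proof.

**Theorem 4 (approximation scheme).** *With probability at least $3/4$, Algorithm 2 returns at most $k$ centers whose loss is at most $(1+\varepsilon)\operatorname{opt}(k)$. It uses $\operatorname{poly}(n,k,d,1/\varepsilon)$ samples and runs in time*
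$$2^{2^{\operatorname{poly}(n/\varepsilon)}}\cdot(kd)^{\operatorname{poly}(n/\varepsilon)}.$$
*For $k\ge L$, the exponent of $kd$ is $O(\varepsilon^{-1}\ln(1/\varepsilon))$.*

## 3 Application: convex bodies and vector quantization

Suppose that a convex body is given by a membership oracle, together with an inner and an outer ball whose radii have ratio $R$. In time polynomial in $d$, $\ln R$ and the inverse accuracy, one can estimate its volume and sample from it almost uniformly in total variation [12,24]. Taking the volumes as weights in Theorem 4 gives the following.

**Corollary 5.** *Fix $n$ and $\varepsilon$. Given convex bodies $K_1,\dots,K_n\subset\mathbb R^d$ as above, one can find $k$ centers that minimize $\sum_a\int_{K_a}\operatorname{lip}(\operatorname{dist}(x,C))\,dx$ up to a factor $1+\varepsilon$. The algorithm succeeds with probability at least $2/3$ and runs in time polynomial in $k$, $d$ and $\ln R$.*

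In the language of source coding, Theorem 4 designs a near-optimal fixed-rate vector quantizer for any log-concave source, in time polynomial in the dimension and the codebook size.

The problem remains hard at high accuracy, as we prove in Section G.

**Theorem 6 (no fully polynomial scheme).** *Let $n=1$, $k=2$ and $\operatorname{lip}(t)=t^2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm achieves the guarantee of Corollary 5 in time polynomial in $d$ and $1/\varepsilon$. This holds even when $R\le\operatorname{poly}(d)$ and membership is given by explicit polynomial inequalities.*

### Conclusion and future work

Clustering a fixed number of convex sets admits a PTAS in unbounded dimension, although clustering points does not. Our result is theoretical, since the running time is doubly exponential in $\operatorname{poly}(n/\varepsilon)$. We do not know whether this can be made singly exponential, or whether the exponent of $kd$ can be made independent of $\varepsilon$.

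# Appendix

When only one measure is involved, we choose coordinates in which $\mathbb EX=0$ and $\Sigma=\operatorname{diag}(\lambda_i)$. We often use
$$\operatorname{lip}(t)\le\operatorname{lip}(s)\big(1+(t/s)^r\big)\qquad(s>0,\ t\ge0).\tag{1}$$
We also use that a ball of radius $\rho$ in $\mathbb R^q$ has volume at most $(5\rho/\sqrt q)^q$.

## A Bounding the scale of the loss

Since $\Delta_k^2=\sum_i\min\{\lambda_i,\tau_k^2\}$, we have $\Delta_1^2=\operatorname{tr}\Sigma$. For $1\le t\le k$ we have $I(t\tau_k)\le\ln(k/t)$: either the first summand of $I$ drops by $\ln t$, or all summands vanish. Hence $\tau_{k/t}\le t\tau_k$, and
$$\Delta_{k/t}\le t\Delta_k.\tag{2}$$

The link between slicing and small-ball estimates is well known; see [7]. We need the following anisotropic form.

**Lemma 1.** *Let $b_1:=20b_0$. Suppose that $m(\sigma)\ge1$, and let $q:=\lfloor m(\sigma)\rfloor$. For all $x\in\mathbb R^d$ and $\rho>0$,*
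$$\Pr(|X-x|\le\rho)\le e^{-I(\sigma)}\Big(\frac{b_1\rho}{\sigma\sqrt{m(\sigma)}}\Big)^{q}.$$

*Proof.* Let $a_i:=\min\{1,\lambda_i/\sigma^2\}$. For $a_i>0$ let $W_i:=(X_i-x_i)/\sqrt{a_i}$, which has variance $\max\{\lambda_i,\sigma^2\}$.

Place half-open intervals of lengths $a_1,a_2,\dots$ consecutively, starting at $0$. Draw $u$ uniformly from $[0,1)$, and let $S$ index the intervals that contain $u,u+1,\dots,u+q-1$. Then $|S|=q$ and $\Pr(i\in S)\le a_i$. Moreover, $S$ always contains every $i$ with $\lambda_i\ge\sigma^2$. Thus the covariance of $W_S:=(W_i)_{i\in S}$ has determinant $\sigma^{2q}e^{2I(\sigma)}$.

For fixed $X$ we have $\mathbb E_S|W_S|^2\le|X-x|^2$. Hence
$$\Pr(|X-x|\le\rho)\le2\max_S\Pr\big(|W_S|\le\sqrt2\rho\big)\le2\,\frac{b_0^q}{\sigma^qe^{I(\sigma)}}\Big(\frac{5\sqrt2\rho}{\sqrt q}\Big)^q,$$
where the first inequality is Markov's inequality over $S$, and the second is by (F3). The lemma follows since $q\ge m(\sigma)/2$. ∎

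Take $\sigma=\tau_k$, for which $m(\sigma)\ge1$, and apply a union bound over the centers. For $|C|\le k$ and $t>0$ we obtain
$$\Pr\big(\operatorname{dist}(X,C)\le t\Delta_k\big)\le b_1t,\qquad\text{and hence}\qquad\operatorname{loss}(\mu,C)=\Omega(\operatorname{lip}(\Delta_k)).\tag{3}$$

**Lemma 2.** *Suppose that $\mathbb E(X-x_0)(X-x_0)^\top\preceq2\Sigma'$, and compute $I$ and $m$ from the eigenvalues of $\Sigma'$. For every $\sigma>0$ there is a set $N$ with*
$$|N|\le e^{I(\sigma)}\qquad\text{and}\qquad\|\operatorname{dist}(X,N)\|_{2r}=O\big(\sigma\sqrt{m(\sigma)}\big).$$
*It can be computed from $x_0$, $\Sigma'$ and $\sigma$ in time $\operatorname{poly}(d,e^{I(\sigma)})$.*

*Proof.* In this proof we take $x_0=0$ and $\Sigma'=\operatorname{diag}(\lambda_i)$. Let $s:=20\sigma$, and let $j$ be the number of eigenvalues that are at least $s^2$. By (F1), the coordinates after the first $j$ form a vector whose $L^{2r}$-norm is $O(s\sqrt{m(s)})$. If $j=0$, take $N:=\{0\}$.

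Otherwise, for $y\in\mathbb R^j$ let $R(y)^2:=\frac1j\sum_{i\le j}y_i^2/\lambda_i$. For each $t\in\{1,2,4,\dots\}$ with $t\le\sqrt{\lambda_1}/s$, let
$$N_t:=\{y\in t^2s\,\mathbb Z^j: R(y)\le t\}.$$
Let $N$ be the union of these sets. The cubes of side $t^2s$ centered at the points of $N_t$ have disjoint interiors. They lie in the ellipsoid with semi-axes $2\sqrt j\max\{t\sqrt{\lambda_i},t^2s\}$. Comparing volumes gives
$$|N_t|\le10^j\prod_{i\le j}\max\Big\{\frac{\sqrt{\lambda_i}}{ts},1\Big\}\le\frac{10^je^{I(s)}}t .$$
So $|N|\le20^je^{I(s)}\le e^{I(\sigma)}$. Each $N_t$ can be listed coordinate by coordinate, since every feasible prefix can be completed by zeros.

Given $y$, let $t$ be the least power of two with $t\ge\max\{1,R(y)\}$. If $t\le\sqrt{\lambda_1}/s$, rounding the coordinates toward zero gives a point of $N_t$ within distance $t^2s\sqrt j$. Otherwise $|y|\le t\sqrt{j\lambda_1}\le t^2s\sqrt j$, and $0\in N$. In both cases
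$$\operatorname{dist}(y,N)\le(1+4R(y)^2)\,s\sqrt j.$$
Now apply (F1) to $R(X_1,\dots,X_j)$, whose second moment is at most $2$, and use $j\le m(s)\le m(\sigma)$. ∎

Combining Lemma 2 with (1) and (3) yields
$$\operatorname{opt}(\mu,k)=\Theta(\operatorname{lip}(\Delta_k)).\tag{4}$$

**Lemma 3.** *Let $|C|\le k$ and $\eta\in(0,1/2]$. Let $Y\ge0$ be a random variable such that $Z:=(Y-(1+\eta)\operatorname{dist}(X,C))_+$ satisfies $\|Z\|_r\le2\eta\Delta_k$. Then*
$$\mathbb E\operatorname{lip}(Y)\le(1+O(\eta^{1/3}))\operatorname{loss}(\mu,C).$$

*Proof.* Put $\gamma:=\eta^{1/3}$ and $A:=\operatorname{dist}(X,C)$. If $Z\le\gamma A$, then $\operatorname{lip}(Y)\le(1+O(\gamma))\operatorname{lip}(A)$. Otherwise $Y\le3Z/\gamma$. By (3) and Markov's inequality, the second case has probability at most
$$\Pr(A\le\gamma\Delta_k)+\Pr(Z>\gamma^2\Delta_k)=O(\gamma).$$
By (1), it contributes at most $\operatorname{lip}(\Delta_k)\big(O(\gamma)+(6\gamma^2)^r\big)$ to the expectation. This is $O(\gamma)\operatorname{loss}(\mu,C)$ by (3). ∎

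The next lemma combines (4) with a standard deletion argument.

**Lemma 4.** *For integers $k\ge2n$ and $0\le j\le k/2$, we have $\operatorname{opt}(k-j)\le(1+O(n^rj/k))\operatorname{opt}(k)$.*

*Proof.* By (2) and (4), $\operatorname{opt}(\mu_a,k/(2n))=O(n^r)\operatorname{opt}(\mu_a,k)$ for each $a$. Taking a union over $a$ gives a set $C'$ with $|C'|\le k/2$ and $\operatorname{loss}(C')=O(n^r)\operatorname{opt}(k)$.

Let $|C|=k$, and let $K\subseteq C$ consist of a nearest point of $C$ to each point of $C'$. Then $\operatorname{dist}(x,K)\le2\operatorname{dist}(x,C')+\operatorname{dist}(x,C)$. Hence $\operatorname{loss}(K)\le3^r(\operatorname{loss}(C')+\operatorname{loss}(C))$.

Among the at least $k/2$ centers of $C\setminus K$, delete the $j$ whose Voronoi cells contribute least to $\operatorname{loss}(K)$. Serving these cells by $K$ increases the loss by at most $(2j/k)\operatorname{loss}(K)$. Taking the infimum over $C$ proves the lemma. ∎

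## B Sensitivity bound and proof of Theorem 1

Let $\ell(x):=\min_{c\in C}w(c)|x-c|$, so that $f=\operatorname{lip}\circ\,\ell$. Using the center that attains $\ell(X)$, for every $x$ we have
$$\ell(x)\le\ell(X)\Big(1+\frac{|x-X|}{\operatorname{dist}(X,C)}\Big).$$
Apply (3) with $k=1$ to each center, and Chebyshev's inequality to $|X|$. With probability at least $1/2$, both $\operatorname{dist}(X,C)\ge\Delta_1/(4b_1k)$ and $|X|\le2\Delta_1$. Integrating over this event gives the dimension-free bound
$$f(x)\le s(x)\,\mathbb Ef(X),\qquad s(x):=\big(bk(1+|x|/\Delta_1)\big)^r .$$

If $\mathbb Ef(X)=0$, then $f\equiv0$. So we may rescale $f$ to have mean $1$, and then $f\le s$.

By (F1), there is $S=O\big((k\ln\frac k{\varepsilon\delta})^r\big)$ with $\mathbb E[s(X)\mathbf 1_{s(X)>S}]\le\varepsilon\delta$. With probability at least $1-\delta$, the sample average of $s\mathbf 1_{s>S}$ is at most $\varepsilon$. Then, for every $f$, replacing $f$ by $\min\{f,S\}$ changes both its mean and its sample average by at most $\varepsilon$.

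Each set $\{f>t\}$ is empty, the whole space, or the complement of a union of at most $k$ balls. Such sets have VC-dimension $O(dk\ln2k)$. Apply (F5) with $p=1/S$. With probability at least $1-\delta$, the error for every function $\min\{f,S\}$ is at most
$$\int_0^S\varepsilon\big(\Pr(f(X)>t)+1/S\big)\,dt\le2\varepsilon.$$
Replacing $\varepsilon$ by $\varepsilon/4$ and $\delta$ by $\delta/2$ proves the theorem. ∎

## C Discarding centers

We observe $X$ through Gaussian noise of scale $\sigma$. Suppose that this reveals much less information than $\ln k$. Then the conditional law of $X$ is spread over many cells, so a random fraction of the cells captures part of it. By concentration, the rest of the conditional law lies close to those cells.

**Lemma 5.** *There is a constant $b_2$ with the following property. Let $L\ge2$, and suppose that*
$$\ln k\ge I(\sigma)+b_2(m(\sigma)+1)+\ln L.\tag{5}$$
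*Then for every $C$ with $|C|\le k$ there is a set $C'$ with $|C'|\le k/L$ and*
$$\big\|(\operatorname{dist}(X,C')-\operatorname{dist}(X,C))_+\big\|_r=O\big(\sigma\sqrt{\ln L}\big).$$

*Proof.* Write $I:=I(\sigma)$ and $M:=m(\sigma)+1$. Let $\Theta:=X+\sigma G$, where $G$ is an independent standard Gaussian vector. Let $\varphi$, $p$ and $q$ be the densities of $\sigma G$, of $\Theta$, and of the centered Gaussian with covariance $\Sigma+\sigma^2\mathrm{Id}$. Given $\Theta=\theta$, the law $\mu_\theta$ of $X$ has density $\Lambda(x,\theta):=\varphi(\theta-x)/p(\theta)$ with respect to $\mu$.

**Step 1: $\Lambda$ is rarely large.** Put $W_i:=X_i/\sqrt{\lambda_i+\sigma^2}$ and $\zeta:=\sum_i\sigma X_iG_i/(\lambda_i+\sigma^2)$. Then
$$\ln\frac{\varphi(\sigma G)}{q(\Theta)}=\frac12\sum_i\Big(\ln\Big(1+\frac{\lambda_i}{\sigma^2}\Big)+\frac{(X_i+\sigma G_i)^2}{\lambda_i+\sigma^2}-G_i^2\Big)\le I+\frac M2+\frac{|W|^2}2+\zeta,$$
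where we used $\ln(1+t)\le\ln\max\{1,t\}+\min\{1,t\}$. We bound three random quantities.

- The vector $W$ has covariance at most $\mathrm{Id}$, and $\mathbb E|W|^2\le M$. By (F2) with exponent $\sqrt M$, we have $|W|\le2eb_0\sqrt M$ except with probability $e^{-\sqrt M}$.
- Given $X$, the variable $\zeta$ is a centered Gaussian of variance at most $|W|^2$. So $\zeta\le|W|\sqrt{2M}$ except with probability $e^{-M}$.
- The ratio $q(\Theta)/p(\Theta)$ has mean $1$. So it is at most $e^M$ except with probability $e^{-M}$.

Hence $\Pr(\Lambda(X,\Theta)>J)\le3e^{-\sqrt M}$ for some $J=e^{I+O(M)}$. Call $\theta$ *typical* if $\mu_\theta\{x:\Lambda(x,\theta)\le J\}\ge1/2$. Then $\Theta$ is typical except with probability $6e^{-\sqrt M}$.

**Step 2: keeping random cells.** Since $\mu$ has no atoms, the Voronoi partition of $C$ can be refined into at most $2k$ cells $V_i$, each of measure at most $1/k$. Keep each cell independently with probability $1/(16L)$. Let $U$ be the union of the kept cells.

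For typical $\theta$, the numbers $\mu_\theta(V_i\cap\{\Lambda(\cdot,\theta)\le J\})$ are at most $J/k$ and sum to at least $1/2$. Therefore
$$\Pr_U\Big(\mu_\theta(U)<\frac1{64L}\Big)\le\exp\Big(-\frac k{256LJ}\Big)\le e^{-M},$$
where the first inequality is Chernoff's bound, and the second is by (5) for large $b_2$.

Call $\theta$ *bad* if $\mu_\theta(U)<1/(64L)$. Averaged over $U$, the probability that $\Theta$ is bad is at most $7e^{-\sqrt M}$. The expected number of kept cells is at most $k/(8L)$. By Markov's inequality, we can fix a choice of at most $k/(2L)$ cells for which $\Pr(\Theta\text{ is bad})\le14e^{-\sqrt M}$.

**Step 3: concentration.** Let $C'$ consist of the centers of the kept cells, together with the set $N$ of Lemma 2 for $\Sigma'=\Sigma$. By (5), $|N|\le e^I\le k/(2L)$. So $|C'|\le k/L$.

The function $Z(x):=(\operatorname{dist}(x,C')-\operatorname{dist}(x,C))_+$ is $2$-Lipschitz and vanishes on $U$. Thus $Z(x)\le2\operatorname{dist}(x,U)$. If $\theta$ is not bad, then (F4) gives $\mu_\theta(Z>2t)\le64Le^{-t^2/(4\sigma^2)}$. So the $L^r(\mu_\theta)$-norm of $Z$ is $O(\sigma\sqrt{\ln L})$.

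For bad $\theta$ we use $Z(x)\le\operatorname{dist}(x,N)$. By Cauchy–Schwarz,
$$\|Z(X)\mathbf 1_{\Theta\text{ bad}}\|_r\le O(\sigma\sqrt M)\,\big(14e^{-\sqrt M}\big)^{1/(2r)}=O(\sigma).$$
Adding the two contributions proves the lemma. ∎

## D Projecting centers and proof of Theorem 2

When (5) fails, there are few centers per unit of volume in the main directions. The next lemma shows that such centers cannot exploit the thin directions.

**Lemma 6.** *There is a constant $b_3$ with the following property. Let $H\ge1$ and $\eta\in(0,1/2]$. Suppose that $m(\sigma)\le H$ and $\ln k\le I(\sigma)+H$. Let $\pi$ be the orthogonal projection onto a flat around which $\mu$ has width*
$$\beta\le\frac{\sigma}{b_3H\ln(1/\eta)}.$$
*Then every $C$ with $|C|\le k$ satisfies $\|(\operatorname{dist}(X,\pi C)-(1+\eta)\operatorname{dist}(X,C))_+\|_r=O(\sigma)$.*

*Proof.* For $c\in C$ let $\xi_c(x):=\langle x-\pi c,\,c-\pi c\rangle/|c-\pi c|$, with $\xi_c:=0$ if $c=\pi c$. This function is affine, is $1$-Lipschitz, and vanishes on the flat. We have
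$$|x-c|^2=|x-\pi c|^2-2|c-\pi c|\,\xi_c(x)+|c-\pi c|^2\ge|x-\pi c|^2-\xi_c(x)^2 .$$
Let $Z$ be the variable to be bounded, and let $c$ be the center nearest to $X$. It follows that $Z\le(|\xi_c(X)|-\eta|X-c|)_+$. In particular, we may assume that $\beta>0$.

For $t\in\{1,2,4,\dots\}$ define
$$A_{c,t}:=\{x:\ |x-c|\le2t\sigma/\eta,\ \ |\xi_c(x)|\ge t\sigma\}.$$
If $Z>\sigma$, choose $t$ with $t\sigma\le|\xi_c(X)|<2t\sigma$. Then $X\in A_{c,t}$ and $Z\le2t\sigma$. Hence
$$\mathbb EZ^r\le\sigma^r+\sum_t(2t\sigma)^r\sum_{c\in C}\mu(A_{c,t}).\tag{6}$$

Fix $c$ and $t$. Write $A:=A_{c,t}$, $\xi:=\xi_c$ and $\rho:=2t\sigma/\eta$. Let $j\le H$ be the number of eigenvalues that are at least $\sigma^2$. Tile $\mathbb R^j$ by a grid of closed cubes of side $2\rho$; if $j=0$, there is one cube. Let $Q_i$ be the set of points $x$ whose first $j$ coordinates lie in the $i$-th cube and which satisfy $|\xi(x)|\le t\sigma/2$. Then
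$$\mu(Q_i)\le\alpha:=e^{-I(\sigma)}(4b_0t/\eta)^j\qquad\text{and}\qquad\sum_i\mu(Q_i)\ge\frac12,$$
where the first bound is by (F3), and the second is by Chebyshev's inequality, as $\beta\le\sigma/4$.

Each set $(A+Q_i)/2$ lies in $\{|\xi|\ge t\sigma/4\}$. Its first $j$ coordinates lie in a cube of side $2\rho$, and the midpoints of these cubes form a grid of spacing $\rho$. So no point belongs to more than $3^j$ of these sets. Therefore
$$3^j\mu\Big(|\xi|\ge\frac{t\sigma}4\Big)\ge\sum_i\mu\Big(\frac{A+Q_i}2\Big)\ge\sum_i\sqrt{\mu(A)\mu(Q_i)}\ge\frac12\sqrt{\frac{\mu(A)}\alpha},$$
where the second inequality is by (F1), and the third uses $\sqrt{\mu(Q_i)}\ge\mu(Q_i)/\sqrt\alpha$.

Square this inequality, apply the tail bound in (F1) to $\xi$, and use $|C|\le e^{I(\sigma)+H}$. We obtain
$$\sum_{c\in C}\mu(A_{c,t})\le\exp\Big(O\big(H\ln(t/\eta)\big)-\Omega(t\sigma/\beta)\Big)\le e^{-t}.$$
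The last inequality holds for large $b_3$, since $\ln(t/\eta)=O(t\ln(1/\eta))$. Substituting in (6) proves the lemma. ∎

*Proof of Theorem 2.* Let $\sigma:=\theta\Delta_k$, where $\theta:=\eta/(b_4\sqrt{\ln L})$. We choose the constant $b_4\ge1$ so large that the error bounds of Lemmas 5 and 6 are at most $\eta\Delta_k$. If (5) holds, then Lemma 5 gives (i).

Suppose that (5) fails, and write $m:=m(\sigma)$. We claim that $m=O(\theta^{-2})$. This is clear if $m\le\max\{1,\ln L\}$. Otherwise $\ln k-I(\sigma)\le(2b_2+1)m$, and it suffices to show that $\Delta_k^2=\Omega(\sigma^2m)$.

If $\tau_k\ge\sigma$, then $\Delta_k^2\ge\sigma^2m$. If $\tau_k<\sigma$, put $a_i:=\min\{1,\lambda_i/\sigma^2\}$ and $\ell_i:=\ln\max\{1,\sigma^2a_i/\tau_k^2\}$. Then $\sum_i\ell_i=2(\ln k-I(\sigma))=O(m)$. Hence
$$\Delta_k^2=\sigma^2\sum_ia_ie^{-\ell_i}\ge\sigma^2m\exp\Big(-\frac1m\sum_ia_i\ell_i\Big)=\Omega(\sigma^2m),$$
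where the inequality is Jensen's. This proves the claim.

Thus $m\le H$ and $\ln k\le I(\sigma)+H$ for some $1\le H=O(\eta^{-2}\ln L)$. We have $(h+1)\min\{1,\lambda_{h+1}/\sigma^2\}\le H$. The choice of $h$ ensures that $h\ge\max\{H,\ 3b_3^2H^3\ln^2(1/\eta)\}$. So
$$3\lambda_{h+1}\le\frac{3H\sigma^2}h\le\Big(\frac\sigma{b_3H\ln(1/\eta)}\Big)^2,$$
and Lemma 6 gives (ii). ∎

## E Analysis of Algorithm 1

**Lemma 7.** *Let $\hat x$ and $\hat\Sigma$ be the mean and covariance of at least $bd^2/\delta$ samples. With probability at least $1-\delta$, Claims (i)–(iii) hold.*

*(i) $\mathbb E(X-\hat x)(X-\hat x)^\top\preceq2\hat\Sigma$.*

*(ii) For every $k$, the scale $\hat\Delta_k$ computed from $\hat\Sigma$ lies in $[\Delta_k/2,2\Delta_k]$.*

*(iii) The width of $\mu$ around the flat through $\hat x$ spanned by the top $\min\{h,d\}$ eigenvectors of $\hat\Sigma$ is at most $\sqrt{3\lambda_{h+1}}$.*

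*Proof.* Take an $L^2(\mu)$-orthonormal basis of the affine functions. By (F1), each entry of its empirical Gram matrix has variance $O(\delta/(bd^2))$. By Markov's inequality, with probability at least $1-\delta$, this matrix is within $1/2$ of the identity in Frobenius norm. Then, for every affine $\xi$, the sample average of $\xi^2$ lies between $\frac12\mathbb E\xi(X)^2$ and $\frac32\mathbb E\xi(X)^2$.

Taking $\xi(x)=\langle u,x-\hat x\rangle$ gives (i). Minimizing over the constant term of $\xi$ gives $\frac12\Sigma\preceq\hat\Sigma\preceq\frac32\Sigma$. This implies (ii), since $\Delta_k^2$ is monotone and homogeneous of degree one in the eigenvalues. The squared width in (iii) is at most $2\hat\lambda_{h+1}\le3\lambda_{h+1}$. ∎

The following lemma uses the argument of Bădoiu, Har-Peled and Indyk [6]. We state it pointwise so that it applies to every loss.

**Lemma 8.** *Let $P\subset\mathbb R^d$ be finite, $\gamma\in(0,1/10]$ and $t:=\lceil\ln(1/\gamma)/\ln(1+\gamma)\rceil$. In time $\operatorname{poly}(d)(|P|/\gamma)^{O(t)}$ one can compute a set $\Gamma(P,\gamma)$ with the following property. For every $c\in\mathbb R^d$ there is $c'\in\Gamma(P,\gamma)$ such that $|p-c'|\le(1+2\gamma)|p-c|$ for all $p\in P$.*

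*Proof.* Include $P$ in $\Gamma$. For each tuple $(p_0,\dots,p_i)$ from $P$ with $1\le i\le t$ and $\ell:=|p_1-p_0|>0$, consider the ball of radius $\ell$ around $p_0$ in the affine hull of the tuple. Include a grid that is a $(\gamma^2\ell/2)$-net of this ball.

Given $c$, let $p_0$ be its nearest point in $P$, and let $\rho:=|c-p_0|$. Let $c_i$ be the projection of $c$ onto the affine hull of $p_0,\dots,p_i$. If some $p\in P$ has $|p-c_i|>(1+\gamma)|p-c|$, set $p_{i+1}:=p$. Otherwise stop.

Computing the area of the triangle $c,c_i,p$ in two ways gives
$$|c-c_{i+1}|\le\frac{|c-c_i|\,|p-c|}{|p-c_i|}\le\frac{|c-c_i|}{1+\gamma}.$$
The process must stop once $|c-c_i|\le\gamma\rho$, so it stops at some $i\le t$.

If $i=0$, take $c':=p_0$. Otherwise $\rho\le|p_1-c|<\ell/(1+\gamma)$ and $\ell\le\rho+|p_1-c|$. Hence $\rho\le\ell\le2\rho/\gamma$. Since $|c_i-p_0|\le\rho$, some net point $c'$ is within $\gamma\rho$ of $c_i$. As $\rho\le|p-c|$ for all $p\in P$, this point satisfies the claim. ∎

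*Proof of Theorem 3.* The bounds on size and time follow from Lemmas 2 and 8. Assume that Line 2 succeeds, and let $N$ be the set computed in Line 3. By Lemmas 2 and 7, $\|\operatorname{dist}(X,N)\|_{2r}=O(\Delta_\kappa)$. This proves the second inequality, since $N\subseteq B$. By (1) and (4), it also gives $\operatorname{loss}(P,N)=O(\operatorname{opt}(\mu,\kappa))$.

By Lemma 8, there is $C\subseteq\Gamma(P,\gamma)$ with $|C|\le\kappa$ and $\operatorname{loss}(P,C)\le(1+O(\gamma))\operatorname{opt}(\mu,\kappa)$. For any $B$, the gains from adding single points of $C$ sum to at least $\operatorname{loss}(P,B)-\operatorname{loss}(P,C)$. So each greedy step multiplies the positive part of this difference by at most $1-1/\kappa$. At the end,
$$\operatorname{loss}(P,B)\le\operatorname{loss}(P,C)+e^{-g}\operatorname{loss}(P,N)\le(1+O(\gamma))\operatorname{opt}(\mu,\kappa).$$
The coreset property transfers this bound to $\mu$. ∎

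## F Analysis of Algorithm 2

**Lemma 9.** *Line 7 of Algorithm 2 can be carried out exactly in time $2^{O(T^D)}\operatorname{poly}(n,k,d,1/\varepsilon)$.*

*Proof.* All boxes and pixels belong to one dyadic system, so any two of them are nested or disjoint. A center that lies in no box can be deleted. Any other center can be moved to the midpoint of the smallest pixel that contains it. It then stays in every pixel that contained it, so $\Phi$ does not increase. Hence it suffices to choose among the midpoints of pixels.

Arrange the distinct boxes in a forest by inclusion. Attach each midpoint as a leaf to the smallest box that contains it. The *pattern* of a box is the set of its pixels that meet $C$. There are at most $2^{T^D}$ patterns, since $\dim F\le D$. The value $Y_p(C)$ depends only on the pattern of the box of $p$.

For each box $Q$, pattern, and number of chosen leaves below $Q$, store the least total contribution to $\Phi$ of the sample points whose boxes are contained in $Q$. Each pixel of a child box lies in a single pixel of $Q$. So the pattern of $Q$ is the union of the patterns induced by its children.

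We can therefore merge the tables of the children one at a time, taking unions of patterns and adding counts and costs. We then add the contribution of the points whose box is $Q$. Finally, we merge the roots by their counts. Each merge takes $2^{O(T^D)}k^2$ operations. ∎

*Proof of Theorem 4.* We have $L,D,T\le\operatorname{poly}(n/\varepsilon)$. The bounds on samples and time follow from Theorems 1 and 3 and Lemmas 7–9. If $k<L$, correctness follows from Theorem 1 and Lemma 8.

Let $k\ge L$. The output has at most $k$ centers by the choice of $k'$. Since $k-k'\le\gamma k/n^r$, Lemma 4 gives a set $C^*$ with
$$|C^*|\le k'\qquad\text{and}\qquad\operatorname{loss}(C^*)\le(1+O(\gamma))\operatorname{opt}(k).$$
Lines 3 and 4 succeed with probability at least $1-2\gamma$. Fix a successful outcome. We claim that, for every $a$,
$$\mathbb E\operatorname{lip}\big(Y_X(\pi C^*)\big)\le(1+O(\gamma))\operatorname{loss}(\mu_a,C^*),\tag{7}$$
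where the expectation is over $X\sim\mu_a$ and the shift. Let $\Delta$ be the scale $\Delta_k$ of $\mu_a$, and apply Theorem 2 to $\mu_a$.

**Case (i).** The set $C^*$ is $\eta$-replaced by at most $\kappa$ centers. By Lemma 3, $\operatorname{opt}(\mu_a,\kappa)\le(1+O(\gamma))\operatorname{loss}(\mu_a,C^*)$. Since $Y_X(\pi C^*)\le\operatorname{dist}(X,B)$, Theorem 3 gives (7).

**Case (ii).** Since $F\supseteq F_a$, Lemma 7 shows that $\pi C^*$ $\eta$-replaces $C^*$. Put $\alpha:=\gamma^2/L^{2r}$ and $\rho:=L/\alpha$. By Theorem 3 and (2),
$$\|\operatorname{dist}(X,B)\|_{2r}=O(L\Delta).\tag{8}$$
The pixels used for $\mu_a$ have diameter at most $\eta\Delta$. Its boxes have side $Ts_a\ge D\rho\Delta/(8\alpha)$.

Let $E$ be the event that $\operatorname{dist}(X,B)>\rho\Delta$, or that $\pi X$ is within $\rho\Delta$ of the boundary of its box. The first possibility has probability $O(\alpha)$ by (8). The second has probability at most $2D\rho\Delta/(Ts_a)\le16\alpha$ over the shift. So $E$ contributes to the left side of (7) at most
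$$\|\operatorname{lip}(\operatorname{dist}(X,B))\|_2\sqrt{\Pr(E)}=O(L^r\sqrt\alpha)\operatorname{lip}(\Delta)=O(\gamma)\operatorname{loss}(\mu_a,C^*),$$
where the first equality is by (1) and (8), and the second is by (3).

Outside $E$ we have $Y_X(\pi C^*)\le\operatorname{dist}(X,\pi C^*)+\eta\Delta$. Indeed, if $\operatorname{dist}(X,\pi C^*)>\rho\Delta$, then $B$ is closer to $X$ than $\pi C^*$ is. Otherwise the nearest point of $\pi C^*$ is within $\rho\Delta$ of $\pi X$, so it lies in a pixel of the box of $X$. Applying Lemma 3 to $\operatorname{dist}(X,\pi C^*)+\eta\Delta$ completes the proof of (7).

**Combining the cases.** Summing (7) over $a$ gives $\mathbb E\,\Phi(\pi C^*)\le(1+O(\gamma))\operatorname{opt}(k)$. Let $E'$ be the event that all samples in Line 6 are coresets, so that $\Pr(E')\ge1-\gamma$. On $E'$ we have
$$(1-\gamma)\operatorname{loss}(B\cup C)\le\Phi(C)\le\Phi(\pi C^*),$$
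where the first inequality holds since $Y_p(C)\ge\operatorname{dist}(p,B\cup C)$, and the second is by the optimality of $C$. Hence
$$\mathbb E\big[(\operatorname{loss}(B\cup C)-\operatorname{opt}(k))\mathbf 1_{E'}\big]=O(\gamma)\operatorname{opt}(k).$$
The variable inside the expectation is non-negative. By Markov's inequality, the algorithm fails with probability at most $3\gamma+O(\gamma/\varepsilon)$. This is at most $1/4$ when the constant $b$ in Line 1 is large. ∎

## G Proof of Theorem 6

We reduce from computing the clique number $\omega$ of a graph with edge set $E$ on $m$ vertices, where $m$ is large. For a unit vector $u$, let $q(u):=\sum_{ij\in E}u_i^2u_j^2$. The Motzkin–Straus theorem [27] states that $\max_uq(u)=\frac12(1-1/\omega)$.

**The body.** Put $\eta:=m^{-14}$, $M:=m^4/\eta^2$, and
$$P(x):=\sum_{ij\in E}(x_i^2-1)(x_j^2-1),\qquad V(x):=\frac{|x|^2}2+\eta P(x).$$
On the ball $|x|\le m$ we have $|P|\le2m^4$, and the Hessian of $P$ has norm $O(m^3)$. So $V$ is convex on this ball, and $|V|\le m^2$. Therefore
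$$K:=\{(x,y)\in\mathbb R^m\times\mathbb R^M:\ |x|\le m,\ \ |y|\le\eta(1-V(x)/M)\}$$
is convex. It lies between the centered balls of radii $\eta/2$ and $2m$.

Let $(X,Y)$ be uniform in $K$. Since $|Y|\le2\eta$, the optimal $2$-means costs of $(X,Y)$ and of $X$ differ by at most $4\eta^2$. On the ball, the density of $X$ is proportional to
$$(1-V/M)^M=e^{-|x|^2/2}\big(1-\eta P(x)+O(\eta^2m^8)\big).\tag{9}$$

**The optimal cost.** Write the two centers as $z\pm au$, with $|u|=1$ and $a\ge0$. The cost of a point $x$ is $|x-z|^2+a^2-2a|\langle u,x-z\rangle|$. Put $t:=\langle u,z\rangle$, and minimize over $a$ and the part of $z$ orthogonal to $u$. Since $\mathbb EX=0$, the optimal cost of $X$ is
$$\mathbb E|X|^2-\max_{u,t}\Big[\big(\mathbb E|\langle u,X\rangle-t|\big)^2-t^2\Big].\tag{10}$$
The bracket vanishes for $|t|>m$, so assume that $|t|\le m$.

Let $G$ be a standard Gaussian vector, let $\varphi$ be the density of $G_1$, and let $\psi(t):=\mathbb E|G_1-t|$. Then $\psi''=2\varphi$. Gaussian integration by parts gives $\mathbb EP(G)=\mathbb E[|G|^2P(G)]=0$ and
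$$\mathbb E\big[|\langle u,G\rangle-t|\,P(G)\big]=q(u)\,\psi^{(4)}(t)=-2q(u)(1-t^2)\varphi(t).$$
The region $|G|>m$ contributes $e^{-\Omega(m^2)}$ to these expectations. So (9) yields $\mathbb E|X|^2=m+O(\eta^2m^{10})$. It also shows that the bracket in (10) equals
$$\big(\psi(t)^2-t^2\big)+4\eta\,q(u)\,(1-t^2)\psi(t)\varphi(t)+O(\eta^2m^{10}).$$

Both main terms are maximized at $t=0$.

- Let $\chi(t):=\mathbb E(G_1-t)_+$. This function is log-concave, being an iterated tail integral of $\varphi$. Hence $\psi(t)^2-t^2=4\chi(t)\chi(-t)\le4\chi(0)^2=2/\pi$.
- Since $\psi'(0)=0$ and $\psi''\le\psi(0)$, we have $\psi(t)\le\psi(0)(1+t^2/2)$. Hence $(1-t^2)\psi(t)\varphi(t)\le\psi(0)\varphi(0)=1/\pi$.

It follows that the optimal average cost of $K$ is
$$m-\frac2\pi-\frac{2\eta}\pi\Big(1-\frac1\omega\Big)+O(\eta m^{-4}).$$

**The reduction.** Different values of $\omega$ give costs that differ by $\Omega(\eta m^{-2})$. Run the assumed algorithm with $\varepsilon:=\eta m^{-4}$. Estimate the average cost of its output within a factor $1\pm\varepsilon$, using Theorem 1 and the sampler of [24]. This determines the optimal cost up to an additive $O(\eta m^{-3})$, and so determines $\omega$. Both the dimension of $K$ and $1/\varepsilon$ are polynomial in $m$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
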